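# A short proof for the tarification problem with a bounded number of tariff arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader sets nonnegative per-unit tariffs on $m$ arcs of a network. Then $n$ clients with arbitrary demands take cheapest paths, breaking ties in the leader's favor. Each client is assumed to have a tariff-free path. Van Hoesel, van der Kraaij, Mannino, Oriolo and Bouhtou proved that, for bounded $m$, revenue-maximizing tariffs can be found by solving polynomially many linear programs whose size depends only on $m$.

We give a short, self-contained proof, based on one dominance rule and an induction over the clients. It needs at most $(n+1)^m$ linear programs, each with $m$ nonnegative variables and at most $3^m$ further constraints.

*Subject Classification:* Network Pricing, Bilevel Optimization, Dynamic Programming.

## 1 Introduction

In the tarification problem, a leader owns some arcs of a network and charges for their use. His clients route their demands as cheaply as they can, over his arcs or over those of competitors whose prices are known. The leader looks for the tariffs that earn him the most. Labbé et al. [6] formulated this as a bilevel program, and Roch et al. [8] showed that it is $\mathcal{NP}$-hard even for one client.

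Van Hoesel et al. [9, Theorem 2] proved that the problem with linear pricing is polynomially solvable when the number $m$ of tariff arcs is bounded. They remodel the network, count its paths, and sort the values at which a client switches between two paths. They then solve a linear program for every assignment of an interval between such values to each pair of disjoint sets of tariff arcs. With $n$ clients, their bound on the number of programs is of order $n^{4^m}$.

Two other approaches are known. Bui, Carvalho and Neto [2] prove polynomiality by enumerating the integer vectors that record how much each tariff arc is used. They treat each vector through a conjugate follower problem, obtained by convex duality. (This account of their method is from memory.) Alternatively, one can search the vertices of the arrangement of hyperplanes on which some client is indifferent, as Chen et al. [4, Section 5] do for bundle pricing. That approach needs candidate paths and a fixed-path linear program, as ours does. It must then show that some vertex is optimal, generate the vertices from linear systems, and recompute the clients' choices at each one.

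Our proof needs neither switching values, nor duality, nor vertices. We add the clients one at a time, and **among routings that put the same number of clients on each tariff arc, we keep only a cheapest one**. A single lemma shows that this loses nothing, whatever the nonnegative tariffs and the demands may be. The same lemma takes care of ties and replaces the remodeling of the network.

The ingredients have precedents. Indexing by usage vectors, with the resulting count $(n+1)^m$, should be credited to [2], our closest predecessor. For one client, the lemma is a form of the path dominance rule of Bouhtou et al. [1]; see also [3, Section 3.1]. Its proof is the usual argument that equilibrium prices support every efficient allocation, as in Gul and Stacchetti [5]. Discarding dominated partial solutions is classical dynamic programming [7], and the linear program for fixed paths goes back to [6]. Our contribution is to combine these into a short proof, which relies on no result of the cited papers.

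Section 2 sets up the model, Section 3 contains the proof, and Section 4 discusses its limits.

## 2 Model

We use the linear pricing model of [9]. The arcs of a directed graph are divided into a set $T$ of $m\ge 1$ tariff arcs and a set $F$ of fixed cost arcs. Each client $k\in K=\{1,\dots,n\}$ sends a demand $d_k>0$ along a path from his origin to his destination. He pays a given amount $\gamma_a(d_k)\ge 0$ for an arc $a\in F$, and $t_a d_k$ for an arc $a\in T$. The leader chooses the tariff vector $t\ge 0$. The data are rational, and every client has a path without tariff arcs.

Dividing a client's costs by his demand does not change his preferences. For a path $p$ of client $k$, we therefore define the fixed cost, the tariff and the length *per unit of demand*:

$$
c_k(p)=\frac{1}{d_k}\sum_{a\in p\cap F}\gamma_a(d_k),\qquad
t(p)=\sum_{a\in p\cap T}t_a,\qquad
l_k(p)=c_k(p)+t(p). \tag{1}
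$$

The client takes a shortest path and, among those, one that pays the leader most. Equivalently, he first minimizes $l_k$ and then $c_k$. We call such a path a *best path* at $t$.

A *routing* $x=(p_k)_{k\in J}$ assigns a path to each client in a set $J\subseteq K$. It is a *response* to $t$ if all its paths are best paths at $t$. The leader's problem is

$$
\max_{t\ge 0}R(t),\qquad R(t)=\sum_{k\in K}d_k\,t(p_k), \tag{2}
$$

where $(p_k)_{k\in K}$ is any response to $t$. All responses give the same value.

Finally, the *cost* $c(x)$ and the *load vector* $w(x)$ of a routing are given by

$$
c(x)=\sum_{k\in J}c_k(p_k),\qquad
w_a(x)=|\{k\in J: a\in p_k\}|\quad (a\in T). \tag{3}
$$

Loads count clients, not units of flow. This is why there are few load vectors, however large the demands are.

## 3 Bounded Arcs Linear Tarification Problem

We build a short list of routings that contains a response to every tariff vector, and then solve one linear program per routing on the list. The construction rests on the following dominance rule.

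**Lemma 1.** *Let $x$ and $y$ be routings of the same clients, with $c(y)\le c(x)$ and $w(y)\le w(x)$. If $x$ is a response to $t\ge 0$, then so is $y$.*

*Proof.* Write $x=(p_k)$ and $y=(q_k)$. Then

$$
\sum_k l_k(q_k)=c(y)+t\cdot w(y)\;\le\; c(x)+t\cdot w(x)=\sum_k l_k(p_k). \tag{4}
$$

Each $p_k$ is shortest, so $l_k(q_k)\ge l_k(p_k)$ for all $k$, and (4) forces equality for all $k$. The tie rule now gives $c_k(q_k)\ge c_k(p_k)$ for all $k$, and $c(y)\le c(x)$ again forces equality. Hence every $q_k$ is a best path. $\square$

For each client $k$ and each $S\subseteq T$, let $q_{k,S}$ minimize $c_k$ among the client's paths whose tariff arcs all lie in $S$. It is found by one shortest path computation, with the arcs of $S$ free and the other tariff arcs deleted. Put $Q_k=\{q_{k,S}:S\subseteq T\}$. If $p$ is a best path for client $k$, then so is $q_{k,\,p\cap T}$, by Lemma 1 for this client alone. Thus

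$$
Q_k \text{ contains a best path for client } k \text{ at every } t\ge 0. \tag{5}
$$

Let the list $X_0$ consist of the empty routing. For $k=1,\dots,n$, obtain $X_k$ from $X_{k-1}$ in two steps.

1. *Extend* each routing in $X_{k-1}$ by each path in $Q_k$.
2. *Prune* the result: for each load vector that occurs, keep one routing of minimum cost.

**Lemma 2.** *The list $X_k$ has at most $(k+1)^m$ members. For every $t\ge 0$, it contains a response of the clients $1,\dots,k$.*

*Proof.* The members of $X_k$ have distinct load vectors in $\{0,\dots,k\}^T$, which gives the bound. The second claim is trivial for $k=0$. If $X_{k-1}$ contains a response to $t$, then by (5) one of its extensions is a response. Pruning keeps a routing with the same load vector and no greater cost, and this is a response by Lemma 1. $\square$

For $x=(p_k)_{k\in K}\in X_n$, let $LP(x)$ be the linear program

$$
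\begin{aligned}
\max_{t\ge 0}\quad & \sum_{k\in K} d_k\,t(p_k)\\
\text{s.t.}\quad & t(p_k)-t(q)\le c_k(q)-c_k(p_k) \qquad \forall k\in K,\ q\in Q_k .
\end{aligned} \tag{6}
$$

By (5), a vector $t\ge 0$ is feasible exactly when every $p_k$ is a shortest path at $t$. The constraints with $q=q_{k,\emptyset}$ bound the objective. So $LP(x)$ is either infeasible or has an optimal solution.

**Theorem 1.** *At least one of the programs $LP(x)$, $x\in X_n$, is feasible. An optimal solution $t^*$ of a feasible program with the largest optimal value $z^*$ solves (2), and $R(t^*)=z^*$.*

*Proof.* Take any $t\ge 0$. By Lemma 2, some $x\in X_n$ is a response to $t$. Then $t$ is feasible in $LP(x)$ with objective value $R(t)$, so $R(t)\le z^*$.

Conversely, the paths of the routing whose program yields $t^*$ are shortest at $t^*$, and together they pay the leader $z^*$. The clients break ties in his favor, so $R(t^*)\ge z^*$. $\square$

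It remains to count.

**Theorem 2.** *The linear tarification problem (2), with $n$ clients and $m$ tariff arcs, can be solved by at most $(n+1)^m$ linear programs. Each has $m$ nonnegative variables and at most $3^m$ further constraints. For fixed $m$, the programs can be constructed by $O(n)$ shortest path computations and $O(n^{m+1})$ arithmetic operations, and the problem is solvable in polynomial time.*

*Proof.* Theorem 1 and Lemma 2 give the number of programs. Each left-hand side in (6) has its coefficient vector in $\{-1,0,1\}^T$. For each such vector we keep only a constraint with the smallest right-hand side, which leaves at most $3^m$ constraints.

The sets $Q_k$ take $2^m n$ shortest path computations. Store each routing by its cost, its load vector, its last path and a pointer to the routing it extends, and prune with a table indexed by load vectors. For fixed $m$, each of the $n$ rounds then takes $O(n^m)$ operations, and writing down each program takes $O(n)$. All numbers are sums or differences of polynomially many of the values $d_k$ and $\gamma_a(d_k)/d_k$, so they have polynomial length. $\square$

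This contains Theorem 2 of [9]. That theorem allows $n^{f(m)}g(m)h(m)$ programs of size at most $h(m)$, where $f(m)=4^m$, $g(m)=(e\,m!)^{8m}$ and $h(m)=m4^m$, and where size is the number of variables times the number of constraints. Indeed, $(n+1)^m\le 2^m n^m\le n^{f(m)}g(m)$. Counting the nonnegativity constraints too, our programs have size at most $m(3^m+m)\le h(m)$.

## 4 Conclusion

The polynomial solvability of the bounded arcs linear tarification problem follows from one dominance rule. Applied to a single client, the rule leaves at most $2^m$ paths. Applied to the clients together, it leaves at most $(n+1)^m$ routings.

In the worst case, no shorter list contains a response to every tariff vector. Place $m$ tariff arcs in series, each in parallel with a fixed cost arc with $\gamma_a(d)=d^2$, and let client $k$ send $d_k=k$ from one end to the other. For $t\in\{\tfrac12,\tfrac32,\dots,n+\tfrac12\}^T$ the response is unique: client $k$ uses the tariff arc $a$ exactly when $k>t_a$. These $(n+1)^m$ responses are all different. This example does not give a lower bound for algorithms that seek only the optimal tariffs.

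Linear pricing enters the proof through (4), where all clients face the same price per unit on a tariff arc. With a fixed charge, the price per unit depends on the client's demand, and the argument does not apply as it stands.
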